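\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Strategy-proof Multi-resource Fair Queueing\\ for Overlapping Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A middlebox classifies its flows by several attributes, such as tenant and service class, and the resulting groups overlap. Hierarchical Dominant Resource Fair Queueing (H-DRFQ) gives each group its weighted share and resists inflated demands, but only when the groups form a tree. This paper studies how far beyond a tree these two properties can coexist. We consider the long-run rates that a deterministic scheduler gives to a fixed set of backlogged flows with fixed, strictly positive demands on $m\ge2$ resources. For any two attributes, we construct a work-conserving scheduler that meets the share of every flow and every group, and under which no coalition can make all its members strictly better off. With three attributes, the shares can be incompatible even with strategy-proofness for single flows. We also characterize the group families whose shares a work-conserving scheduler can meet under full group strategy-proofness, where a coalition may include indifferent members: some flow must belong to every group that overlaps another. Finally, we give a work-conserving, fully group strategy-proof scheduler that provides every set of flows with a $1/(2\ln(m+1))$ fraction of its share. Flat DRFQ guarantees only $1/m$.
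\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{iddleboxes} spend several resources on each packet, including CPU time and link bandwidth, and different flows stress different resources. Dominant Resource Fair Queueing (DRFQ)~\cite{drfq} isolates such flows from each other. Each flow receives its weighted share of at least one resource, and it cannot obtain a higher rate by wasting resources.

Operators also make promises to groups of flows. With one resource this needs no extra work once the flow weights are fixed, because the shares of the members add up. With several resources they do not, since the members may receive their shares on different resources. You \emph{et al.}~\cite{hdrfq} exhibited this failure and repaired it with H-DRFQ, which protects every node of a given tree.

However, the groups of an operator need not form a tree. The first example in~\cite{hdrfq} has two tenants, each with a real-time flow and a best-effort flow. A tree that branches on tenants does not protect the real-time class, and a tree that branches on classes does not protect the tenants. Capacity is not the obstacle, as proportional fairness protects all groups at once. The obstacle is that proportional fairness rewards waste.

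In this paper, we ask which groups can be protected by a scheduler that does not reward waste. We work with long-run rates, a fixed backlogged set and fixed positive packet profiles. The answer depends on the strength of the incentive requirement. \emph{Weak} group strategy-proofness excludes deviations from which every member of a coalition gains. \emph{Full} group strategy-proofness also excludes those from which one member gains and none loses.

Our contributions are as follows. They hold for all positive weights and every $m\ge2$.
\begin{itemize}
\item \emph{Two attributes can always be served.} Cross-DRFQ is work-conserving and weakly group strategy-proof, and it meets the share of every tenant, every class and every flow. (Theorems~\ref{thm:crossshare} and~\ref{thm:crossgsp})
\item \emph{Three attributes cannot always be served.} Seven flows suffice to rule out strategy-proofness, even without work conservation. (Theorem~\ref{thm:three})
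\item \emph{Full group strategy-proofness allows little more than a tree.} It is compatible with work conservation and the shares of a group family if and only if some flow lies in every group that overlaps another. With the parent-relative guarantee of~\cite{hdrfq}, exactly the hierarchies remain. (Theorem~\ref{thm:char} and Corollary~\ref{cor:rel})
\item \emph{All groups can be served approximately.} Priced-DRFQ is work-conserving and fully group strategy-proof, and it gives every set of flows a $1/(2\ln(m+1))$ fraction of its share. (Theorems~\ref{thm:othershare} and~\ref{thm:othergsp})
\end{itemize}

\section{Preliminaries}

This section fixes the model and the desired properties, recalls H-DRFQ, and shows why two obvious approaches fail.

\subsection{Notations}

Let $N=\{1,\dots,n\}$ be the set of backlogged flows. Flow $i$ has a weight $\phi_i>0$, and the weights sum to 1. Its \emph{packet profile} $s_i\in\mathbb{R}^m_{>0}$ lists the processing time of one packet on each resource. We write $\|\cdot\|$ for the maximum norm and $l_i=s_i/\|s_i\|$ for the normalized profile. The relations $\ge$ and $\gg$ between vectors mean weak and strict inequality in every coordinate.

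A flow served at rate $x_i\ge0$ uses the \emph{bundle} $y_i=x_is_i$. For $S\subseteq N$, put $y_S=\sum_{i\in S}y_i$ and $\phi_S=\sum_{i\in S}\phi_i$. The \emph{dominant share} of $S$ is $\|y_S\|$. A \emph{scheduler} is a map from reported profiles to rates such that $y_N\le\one$. Resource $r$ is \emph{saturated} if $y_{N,r}=1$.

The operator fixes a family $\mathcal F$ of nonempty subsets of $N$, called \emph{groups}. We always include $N$ and all single flows. Two groups \emph{overlap} if they intersect and neither contains the other. A \emph{hierarchy} is a family without overlaps. An \emph{attribute} is a partition of $N$ into groups. Weights and group memberships cannot be changed by the flows.

\subsection{Properties of Group Scheduling}

\begin{defn}[Share Guarantee]
A scheduler provides the share guarantee for $\mathcal F$ if $\|y_S\|\ge\phi_S$ for every $S\in\mathcal F$ and all reported profiles.
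\end{defn}

For $S=N$, this says that some resource is saturated. We call that \emph{work conservation}. Since profiles are positive, it is the same as Pareto optimality of the rates.

Suppose that a coalition reports other profiles, with some members possibly remaining truthful, and that the bundles change from $y$ to $y'$. Flow $i$ can then process $\min_r y'_{i,r}/s_{i,r}$ real packets per unit time. Thus it \emph{gains} exactly when $y'_i\gg y_i$, and it \emph{does not lose} exactly when $y'_i\ge y_i$.

\begin{defn}[Strategy-proofness]
A scheduler is \emph{strategy-proof} if no single flow can gain. It is \emph{weakly group strategy-proof} if no nonempty coalition can make all its members gain. It is \emph{fully group strategy-proof} if no coalition can make one member gain while no member loses.
\end{defn}

Each property implies the preceding one. Our schedulers resist arbitrary reports. Our impossibility proofs only let a flow increase its processing times, which it can do by wasting resources.

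\subsection{Review: DRFQ and H-DRFQ}

In the long run, weighted DRFQ makes the dominant shares of the flows proportional to their weights and saturates a resource. Hence any positive work-conserving allocation $y$ is the DRFQ allocation for the weights $\|y_i\|$. Collapsed H-DRFQ~\cite{hdrfq} orders packets by computing such weights, and our schedulers can do the same. We therefore describe only the bundles.

Call $\|y_S\|/\phi_S$ the \emph{level} of $S$. An \emph{H-DRFQ allocation} on a hierarchy is one in which siblings have equal levels. Working up from the leaves, this determines the bundles below each node up to a common factor, from the profiles below that node alone. We need two facts, versions of which appear in~\cite{hdrf,hdrfq}.

\begin{lem}\label{lem:h}
(a) In an H-DRFQ allocation, the level of a node is at least that of its parent.

(b) Let $y$ and $y'$ be H-DRFQ allocations, of any scales, for reports that agree outside a nonempty set $C$. If $y'_i\ge y_i$ for all $i\in C$, then $y'_i\ge y_i$ for all flows.
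\end{lem}
\begin{IEEEproof}
Part (a) is the triangle inequality. For (b), we show by induction that the conclusion holds below every node that meets $C$. It holds at the leaves in $C$. At an internal node, it holds below the children that meet $C$, so the common level of the children does not fall. Each remaining child keeps its internal proportions, and is therefore scaled by a factor of at least 1.
\end{IEEEproof}

\subsection{Ineffectiveness of Naive Extensions}\label{sec:naive}

\noindent\textit{1) Nesting the Attributes}

Let $f_{a,b}$ be the flow of tenant $a$ in class $b$, for $a,b\in\{1,2\}$, with all weights equal to $1/4$. Give $f_{1,1}$ the profile $\langle2,1\rangle$, give $f_{2,1}$ the profile $\langle1,2\rangle$, and give the other two flows $\langle1,1\rangle$. H-DRFQ on the tenant tree assigns each flow the dominant share $2/7$. Class 1 then uses $\langle3/7,3/7\rangle$, less than its share of $1/2$.

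The loss of an unprotected group can approach a factor of $m$. Take one flow with profile $\one$ and weight close to 1, and $m$ equally weighted flows that each use essentially one resource of their own. Flat DRFQ gives the group of these $m$ flows a level close to $1/m$.

\smallskip
\noindent\textit{2) Proportional Fairness}

Maximizing $\sum_i\phi_i\ln x_i$~\cite{kelly} yields prices $p\ge0$ that sum to 1 and satisfy $p\cdot y_i=\phi_i$. So $\|y_S\|\ge p\cdot y_S=\phi_S$ for every set $S$. But consider two equally weighted flows with profiles $\langle3,2\rangle$ and $\langle1,4\rangle$. They split resource 2 equally, and the second has rate $1/8$. If it inflates its profile to $\langle3,4\rangle$, they split resource 1 equally, and its rate becomes $1/6$.

\section{Fair Queueing for Overlapping Groups}

We present three schedulers. Each ends by letting one flow \emph{collect the remainder}, that is, take the largest rate that is feasible given all other bundles. This saturates a resource. We use two consequences repeatedly.

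\begin{lem}\label{lem:c}
Let flow $c$ collect the remainder.

(a) If $y_{N\setminus S}\le(1-\phi_S)\one$, then $\|y_S\|\ge\phi_S$.

(b) Flow $c$ does not gain in any feasible allocation $y'$ with $y'_i\ge y_i$ for all $i\ne c$.
\end{lem}
\begin{IEEEproof}
Let $r$ be saturated in $y$. In (a), we have $y_{S,r}=1-y_{N\setminus S,r}\ge\phi_S$. In (b), feasibility gives $y'_{c,r}\le y_{c,r}$.
\end{IEEEproof}

\subsection{Cross-DRFQ}

Suppose that there are two attributes, whose groups we call \emph{tenants} and \emph{classes}. A tenant and a class may have any number of flows in common, including none. We treat them as distinct even if they contain the same flows.

A natural plan is to start each flow at its own share, and then raise the members of every group that falls short. The difficulty is that a tenant and a class may both spend the capacity left unused by a flow they have in common. We coordinate them through multipliers.

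Fix a flow $c$, independently of the reports. Call its tenant $u_c$ and its class $v_c$ \emph{pinned}, and call all other tenants and classes \emph{free}. Each tenant or class $g$ has a multiplier $t_g\ge0$, and the two pinned multipliers equal $n$. A flow $i\ne c$ with tenant $u$ and class $v$ receives
\begin{equation}\label{eq:cross}
y_i=\bigl(\phi_i+(t_u+t_v-3n)^+\bigr)\,l_i ,
\end{equation}
where $z^+=\max(z,0)$.

\begin{defn}[Balanced Multipliers]
The multipliers are \emph{balanced} if every free group $g$ has $\|y_g\|\ge\phi_g$, with equality whenever $t_g>0$.
\end{defn}

Cross-DRFQ finds balanced multipliers, assigns the bundles~\eqref{eq:cross}, and lets $c$ collect the remainder. Lemma~\ref{lem:cut} will show that there is room for $c$. For a free group $g$, let $F_g$ be the least nonnegative value of $t_g$ that gives $\|y_g\|\ge\phi_g$ when the other multipliers are held fixed.

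\begin{algorithm}[h]\small
\caption{Cross-DRFQ}\label{alg}
\DontPrintSemicolon
Set pinned multipliers to $n$ and free multipliers to $0$\;
\For{$k=1,2,\dots$}{
 $t_v\leftarrow F_v$ for every free class $v$\;
 $t_u\leftarrow F_u$ for every free tenant $u$\;}
Assign the bundles~\eqref{eq:cross} at the limit of $t$\;
Let $c$ collect the remainder\;
\end{algorithm}

\begin{lem}
The multipliers in Algorithm~\ref{alg} converge, and their limit is balanced.
\end{lem}
\begin{IEEEproof}
The value $t_g=3n+1$ gives every member of $g$ a dominant share above 1. So $F_g$ exists and is at most $3n+1$. It depends only on the multipliers of the other attribute, and it is nonincreasing in them. If those multipliers fall by at most $\delta$, then adding $\delta$ to $t_g$ restores every bundle of $g$. Hence $F_g$ is continuous.

One round maps the tenant multipliers through two nonincreasing maps, and thus through a nondecreasing map. They start at their minimum, so they never decrease and they converge. By continuity the class multipliers converge too, and the limit has $t_g=F_g$ for all free $g$. If $F_g>0$, its minimality gives $\|y_g\|=\phi_g$.
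\end{IEEEproof}

Consider the four flows of Section~\ref{sec:naive} with $c=f_{2,2}$. The multiplier of tenant 1 is 0 and that of class 1 is $8+1/8$. Flow $f_{2,1}$ obtains the dominant share $3/8$, and every other flow obtains $1/4$. Tenant 2 receives $5/8$, while tenant 1 and both classes receive $1/2$.

\subsection{Hub-DRFQ}

\begin{defn}[Hub]
A \emph{hub} of $\mathcal F$ is a flow that belongs to every group that overlaps another group.
\end{defn}

In a hierarchy, every flow is a hub. Suppose that $\mathcal F$ has a hub $h$. A group without $h$ overlaps nothing. So the maximal such groups, called \emph{blocks}, partition $N\setminus\{h\}$, and the groups inside each block form a hierarchy. Hub-DRFQ gives each block $B$ its H-DRFQ allocation with $\|y_B\|=\phi_B$, and lets $h$ collect the remainder.

\subsection{Priced-DRFQ}

The third scheduler ignores the groups. It charges for resources at exponentially rising prices, an idea from online routing~\cite{aap}. For a load vector $z$, let
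\begin{equation}
\Psi(z)=\sum_{r=1}^m(m+1)^{z_r}.
\end{equation}
Start from $z=0$ and visit the flows in the order $1,\dots,n$. Give flow $i$ the multiple $y_i$ of its profile that satisfies
\begin{equation}\label{eq:price}
\Psi(z+y_i)-\Psi(z)=m\phi_i ,
\end{equation}
and add $y_i$ to $z$. The final load $z^*$ has $\Psi(z^*)=2m$. Each of the $m$ terms is at least 1, so none exceeds $m+1$, and $z^*\le\one$. Finally, enlarge the bundle of flow $n$ so that it collects the remainder.

\section{Properties of the Schedulers}

\subsection{Share Guarantee}

The next lemma explains the offset $3n$ and the pinned value $n$. They leave room for three different decompositions of the same allocation.

\begin{lem}\label{lem:cut}
For balanced multipliers and each $X\in\{u_c,\{c\},v_c\}$, we have $y_{N\setminus X}\le(1-\phi_X)\one$.
\end{lem}
\begin{IEEEproof}
Place each tenant $u$ at the point $t_u$ of the real line, and each class $v$ at $3n-t_v$. To a flow $i\ne c$ in $u$ and $v$, associate the interval $J_i=[3n-t_v,\,t_u]$, which may be empty. Its length is $\|y_i\|-\phi_i$. If this length is positive, then one of $t_u,t_v$ exceeds $n$. The corresponding group $g$ is free and has $\|y_g\|=\phi_g\le1$. So every $J_i$ has length less than 1.

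The intervals therefore have total length less than $n$. Each of $(0,n)$, $(n,2n)$ and $(2n,3n)$ thus contains a point $\tau$ that lies in no $J_i$ and is not the position of a tenant or class.

Given such a $\tau$, \emph{select} the tenants to its right and the classes to its left. Then:
\begin{itemize}
\item No flow $i\ne c$ is in two selected groups, since that would put $\tau$ in $J_i$.
\item A flow $i\ne c$ in no selected group has $t_u<\tau<3n-t_v$, so $y_i=\phi_il_i\le\phi_i\one$.
\item A selected free group $g$ has $t_g>0$, so $y_g\le\phi_g\one$.
\end{itemize}

The pinned tenant is at $n$ and the pinned class is at $2n$. Of these two, only $u_c$ is selected when $\tau<n$, neither is selected when $n<\tau<2n$, and only $v_c$ is selected when $\tau>2n$. Take $X=u_c$, $\{c\}$ and $v_c$ in the respective cases. Then $N\setminus X$ is a disjoint union of selected free groups and of flows in no selected group. Adding their bounds proves the lemma.
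\end{IEEEproof}

\begin{thm}\label{thm:crossshare}
For any two attributes, Cross-DRFQ is feasible and provides the share guarantee to every flow, every tenant, every class and $N$.
\end{thm}
\begin{IEEEproof}
Lemma~\ref{lem:cut} with $X=\{c\}$ gives feasibility. Flows other than $c$ receive their shares by~\eqref{eq:cross}, and free groups do so by balance. Lemmas~\ref{lem:cut} and~\ref{lem:c}(a) cover $\{c\}$, $u_c$ and $v_c$. Collecting the remainder covers $N$.
\end{IEEEproof}

\begin{thm}\label{thm:othershare}
(a) If $\mathcal F$ has a hub, Hub-DRFQ provides the share guarantee for $\mathcal F$.

(b) Priced-DRFQ is work-conserving, and every $S\subseteq N$ receives
\begin{equation}
\|y_S\|\ge\frac{\phi_S}{2\ln(m+1)}.
\end{equation}
\end{thm}
\begin{IEEEproof}
(a) Groups inside a block have level at least 1 by Lemma~\ref{lem:h}(a). Any other group $S$ contains $h$ and overlaps no block. So $N\setminus S$ is a union of blocks, and Lemma~\ref{lem:c}(a) applies.

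(b) Work conservation holds by construction. Let $p=\nabla\Psi(z^*)$. Its entries are positive and sum to $2m\ln(m+1)$. At every load $z\le z^*$, the gradient is at most $p$. Hence~\eqref{eq:price} gives $m\phi_i\le p\cdot y_i$, and enlarging $y_n$ preserves this. Summing over $S$ yields $m\phi_S\le p\cdot y_S\le2m\ln(m+1)\,\|y_S\|$.
\end{IEEEproof}

\subsection{Group Strategy-Proofness}

In Cross-DRFQ, one report can move multipliers along a long chain of tenants and classes. The proof avoids following this chain by looking only at the multiplier that moves the most.

\begin{thm}\label{thm:crossgsp}
Cross-DRFQ is weakly group strategy-proof.
\end{thm}
\begin{IEEEproof}
Suppose that every member of a coalition $C$ gains. Let $t,y$ be the truthful multipliers and bundles, let $t',y'$ be those after the deviation, and put $\Delta=t'-t$.

Call a flow $i\ne c$ \emph{changed} if $y'_i\ne y_i$. A changed flow either \emph{rises}, meaning $y'_i\gg y_i$, or \emph{falls}, meaning $y_i\gg y'_i$. Indeed, members of $C$ rise, and other flows keep the same positive direction. By~\eqref{eq:cross}, a flow in $u$ and $v$ has $\Delta_u+\Delta_v>0$ if it rises, and $\Delta_u+\Delta_v<0$ if it falls.

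Assume that some flow is changed. Among the tenants and classes that contain a changed flow, choose $g$ with the largest $|\Delta_g|$. This value is positive, so $g$ is free and does not contain $c$. If $g'$ is the other group of a changed flow in $g$, then $|\Delta_{g'}|\le|\Delta_g|$.

If $\Delta_g>0$, it follows that every changed flow in $g$ rises. Then $\|y'_g\|>\|y_g\|\ge\phi_g$ although $t'_g>0$, contradicting the balance of $t'$. If $\Delta_g<0$, every changed flow in $g$ falls. Then $\|y_g\|>\|y'_g\|\ge\phi_g$ although $t_g>0$, contradicting the balance of $t$.

So no flow is changed, and $C=\{c\}$. But then $c$ does not gain, by Lemma~\ref{lem:c}(b).
\end{IEEEproof}

With $C$ empty, the same comparison shows that all balanced multipliers give the same bundles. The construction also combines with H-DRFQ. Call a nonempty intersection of a tenant and a class a \emph{cell}.

\begin{cor}
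Let $\mathcal F$ consist of $N$, the groups of two attributes, their cells, and an arbitrary hierarchy inside each cell. Then a weakly group strategy-proof scheduler provides the share guarantee for $\mathcal F$.
\end{cor}
\begin{IEEEproof}
Treat each cell as one flow, whose profile is the direction of its total H-DRFQ bundle. Run Cross-DRFQ on the cells, and divide their bundles by H-DRFQ. Theorem~\ref{thm:crossshare} and Lemma~\ref{lem:h}(a) give the shares. If all members of a coalition gain, Lemma~\ref{lem:h}(b) shows that every cell meeting the coalition receives strictly more of every resource. The other cells keep their profiles, which contradicts Theorem~\ref{thm:crossgsp}.
\end{IEEEproof}

\begin{thm}\label{thm:othergsp}
Hub-DRFQ and Priced-DRFQ are fully group strategy-proof.
\end{thm}
\begin{IEEEproof}
Consider a deviation in which no member loses.

In Hub-DRFQ, blocks without members are unchanged. In the other blocks, Lemma~\ref{lem:h}(b) gives $y'_i\ge y_i$ for every flow. None of these flows gains, since the dominant share of its block is fixed. By Lemma~\ref{lem:c}(b), the hub does not gain either.

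In Priced-DRFQ, suppose that $i<n$ is the first flow with $y'_i\ne y_i$. It faces the same load $z$ in both runs, so it has changed its report and is a member. Thus $y'_i\ge y_i$. Since $\Psi$ is strictly increasing in each coordinate, the two bundles cannot both satisfy~\eqref{eq:price}. So the first $n-1$ bundles are unchanged, and Lemma~\ref{lem:c}(b) applies to flow $n$.
\end{IEEEproof}

\section{Impossibility Analysis}

We now show that Hub-DRFQ covers every family that it could, and that Cross-DRFQ cannot be extended to three attributes. Both proofs use two resources. For $m>2$, let every further resource be a copy of resource 2.

\subsection{Full Group Strategy-Proofness Requires a Hub}

\begin{thm}\label{thm:char}
Fix $m\ge2$, positive weights and a family $\mathcal F$ containing $N$ and all single flows. A fully group strategy-proof scheduler with the share guarantee for $\mathcal F$ exists if and only if $\mathcal F$ has a hub.
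\end{thm}

Theorems~\ref{thm:othershare}(a) and~\ref{thm:othergsp} prove sufficiency. For necessity, fix such a scheduler and put $\delta=\min_i\phi_i/2$.

Say that flow $i$ has \emph{slack} $\sigma\in[0,\delta]$ on resource $r$ if its profile is $1-\sigma/\phi_i$ on $r$ and 1 on the other resource $\bar r$. We use only these profiles. Their entries lie in $[1/2,1]$, and the share guarantee makes each \emph{excess} $e_i=x_i-\phi_i$ nonnegative. For any $S$,
\begin{equation}\label{eq:slack}
y_{S,r}=\phi_S+\sum_{i\in S}e_is_{i,r}-(\text{total slack of $S$ on $r$}).
\end{equation}

\begin{lem}\label{lem:free}
If a flow $k$ with $e_k=0$ lowers its slack, then no excess increases.
\end{lem}
\begin{IEEEproof}
Flow $k$ inflates its profile and still has rate at least $\phi_k$, so it does not lose. If $e_j$ increased, the coalition $\{k,j\}$ would violate full group strategy-proofness.
\end{IEEEproof}

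For $0<\sigma\le\delta/3$, an \emph{$(h,r,\sigma)$-instance} is one in which $h$ has slack $\sigma$ on $r$, every other flow has slack either 0 or at least $3\sigma$ on $\bar r$, and some flow has positive slack on $\bar r$.

\begin{lem}\label{lem:Z}
Let groups $A$ and $B$ overlap, let $I=A\cap B$, and fix $h\in I$, $r$ and $\sigma$. All $(h,r,\sigma)$-instances with no slack in $I\setminus\{h\}$ have the same excesses. The set $Z$ of flows with positive excess is nonempty. It lies in every group $S$ with $h\in S$ and $S\not\subseteq I$. In particular, $Z\subseteq I$.
\end{lem}
\begin{IEEEproof}
Consider any $(h,r,\sigma)$-instance. Feasibility on $r$ gives $\sum_ie_is_{i,r}\le\sigma$, and hence $\sum_ie_i\le2\sigma$. Let $S$ be a group containing $h$ and a flow with positive slack on $\bar r$. By~\eqref{eq:slack}, we have $y_{S,\bar r}\le\phi_S+2\sigma-3\sigma<\phi_S$. So $S$ receives its share on $r$, which means $\sum_{i\in S}e_is_{i,r}\ge\sigma$. Therefore all excess lies in $S$. Taking $S=N$ also gives
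\begin{equation}\label{eq:total}
\sum_{i\in N}e_is_{i,r}=\sigma .
\end{equation}

Start from the instance in which every flow outside $I$ has slack $\delta$ on $\bar r$, and define $Z$ there. It is nonempty by~\eqref{eq:total}. It lies in every group $S$ with $h\in S\not\subseteq I$, by the previous paragraph. Both $A$ and $B$ are such groups.

Any other instance in the statement is reached by lowering the slacks outside $I$, one flow at a time. Each intermediate instance is an $(h,r,\sigma)$-instance. By induction, the moving flow has zero excess, so Lemma~\ref{lem:free} shows that no excess increases. The coefficients in~\eqref{eq:total} do not change, so no excess decreases either.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:char}]
If no groups overlap, every flow is a hub. Otherwise, choose an overlapping pair whose intersection $I$ has the fewest flows, and fix $h\in I$. Let $Z$ be the set given by Lemma~\ref{lem:Z} for $(h,1,\delta/9)$. We show that every flow of $Z$ is a hub.

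Let $S$ overlap a group $S'$, and put $I'=S\cap S'$. Since $|S|>|I'|\ge|I|$, we have $S\not\subseteq I$. So if $h\in S$, Lemma~\ref{lem:Z} gives $Z\subseteq S$.

Suppose that $h\notin S$. Then $h\in I\setminus I'$, and $|I'|\ge|I|$ provides a flow $h'\in I'\setminus I$. Give $h$ slack $\delta$ on resource 1, give $h'$ slack $\delta/3$ on resource 2, and give no slack to the other flows. This is an $(h',2,\delta/3)$-instance with no slack in $I'\setminus\{h'\}$. By Lemma~\ref{lem:Z}, all excess lies in $I'$. In particular, $e_h=0$.

Now let $h$ lower its slack to $\delta/9$. By Lemma~\ref{lem:free}, all excess still lies in $I'$. But the result is an $(h,1,\delta/9)$-instance with no slack in $I\setminus\{h\}$, so its flows with positive excess are exactly $Z$. Hence $Z\subseteq I'\subseteq S$.
\end{IEEEproof}

Two tenants that each have flows in two classes already leave no hub. Thus Theorem~\ref{thm:crossgsp} cannot be strengthened to full group strategy-proofness by any scheduler with the same guarantee.

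The guarantee established in~\cite{hdrfq} compares a node with its parent. For a general family, call a work-conserving scheduler \emph{parent-relative} if the level of every group is at least that of every group containing it. This implies the share guarantee, and it gives an exact converse to H-DRFQ.

\begin{cor}\label{cor:rel}
For $m\ge2$, a parent-relative, fully group strategy-proof scheduler exists if and only if $\mathcal F$ is a hierarchy.
\end{cor}
\begin{IEEEproof}
On a hierarchy, use H-DRFQ with $\|y_N\|=1$. It is parent-relative by Lemma~\ref{lem:h}(a). If no member of a coalition loses, then no flow loses, by Lemma~\ref{lem:h}(b). A gain would then overload a saturated resource.

Conversely, let $A$ and $B$ overlap, and let $h\in A\cap B$. Take an $(h,1,\delta/3)$-instance in which the only slack on resource 2 belongs to a flow of $A\setminus B$. By Lemma~\ref{lem:Z}, the excess is nonzero and lies in $A\cap B$. By~\eqref{eq:slack} on resource 2, the level of $B$ exceeds 1. But a flow of $B\setminus A$ has level exactly 1.
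\end{IEEEproof}

\subsection{Three Attributes}

\begin{thm}\label{thm:three}
For every $m\ge2$, $n\ge7$ and all positive weights, there are three attributes such that no strategy-proof scheduler meets the shares of their groups and of the single flows. This holds even if work conservation is not required.
\end{thm}
\begin{IEEEproof}
On $M=\{1,\dots,7\}$, take the partitions
\begin{align*}
&\{1,2\},\ \{3,4\},\ \{5,6\},\ \{7\};\\
&\{1\},\ \{2,3\},\ \{4,5\},\ \{6,7\};\\
&\{1,3,4,5,7\},\ \{2,6\}.
\end{align*}
Every further flow is alone in each attribute. Define
\[
a^1=(1,1,1,0,1,1,1),\qquad a^2=(0,2,0,b,0,2,0),
\]
with zero entries for further flows. Put $\varepsilon=\min_i\phi_i/80$ and $s_{i,r}=1-\varepsilon a^r_i/\phi_i$. The true profiles have $b=4$, and flow 4 can inflate its profile to obtain $b=1$. In both cases, $19/20\le s_{i,r}\le1$.

Write the rates as $x_i=\phi_i+\varepsilon w_i$. The shares of the single flows give $w_i\ge0$, and
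\[
y_{i,r}=\phi_i+\varepsilon\,(w_is_{i,r}-a^r_i).
\]
Let $w(S)$ and $a^r(S)$ denote sums over $S$. Each group $S$ receives its share on some resource, and both resources are feasible, so
\[
w(S)\ge\min_ra^r(S),\qquad w(M)\le\tfrac{20}{19}\min_ra^r(M).
\]

Let $b=4$. Each of $\{1,2\}$, $\{2,3\}$, $\{5,6\}$ and $\{6,7\}$ requires $w(S)\ge2$, and $\{1,3,4,5,7\}$ requires $w(S)\ge4$. Adding gives $2w(M)-w_4\ge12$. Since $w(M)\le120/19$, we obtain $w_4\le12/19$.

Let $b=1$. The groups $\{1,2\}$ and $\{6,7\}$ require 2 each, while $\{3,4\}$ and $\{4,5\}$ require 1 each. Adding gives $w(M)+w_4\ge6$. Since $w(M)\le100/19$, we obtain $w_4\ge14/19$.

So flow 4 raises its rate by inflating its profile.
\end{IEEEproof}

\subsection{Discussion}

The two impossibility results differ in character. Theorem~\ref{thm:three} rests on a strict gap, and so survives a sufficiently small relaxation of the shares. Theorem~\ref{thm:char} uses exact shares and an indifferent coalition member. Cross-DRFQ shows how much becomes possible once such members are excluded.

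Our results concern rates. They do not bound packet delays, nor address manipulation across changes of the backlogged set. The schedulers are also asymmetric, since one flow or cell collects the remainder. Algorithm~\ref{alg} is shown to converge, but we prove no polynomial running time, and its guarantees refer to the exact limit.

Two questions remain open. We do not know whether the guarantees of Cross-DRFQ can be achieved for two hierarchies of arbitrary depth. Nor do we know whether the factor in Theorem~\ref{thm:othershare}(b), which improves on $1/m$ for $m\ge3$, can be made constant under full group strategy-proofness.

\section{Related Works}

The closest earlier works fall into three classes.

\textbf{\emph{Flat and Hierarchical Multi-resource Fairness}}:
Ghodsi \emph{et al.} introduced Dominant Resource Fairness (DRF)~\cite{drf} and DRFQ~\cite{drfq}, and Parkes \emph{et al.}~\cite{pps} proved that DRF is group strategy-proof. Bhattacharya \emph{et al.}~\cite{hdrf} treated trees of groups in clusters, and You \emph{et al.}~\cite{hdrfq} did so in middleboxes. Recent alternatives to DRF improve its utilitarian welfare~\cite{bll,ll}. To the best of our knowledge, share guarantees for overlapping groups under strategy-proofness have not been studied in this line of work.

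\textbf{\emph{Proportional Fairness and Incentives}}:
The group guarantee of proportional fairness is the classical core property of competitive equilibria, and its manipulability was pointed out in~\cite{drf}. The Partial Allocation mechanism of Cole \emph{et al.}~\cite{cgg} gives each flow a $1/e$ fraction of its proportionally fair rate, and hence gives each group that fraction of its share. It withholds capacity, and its incentive guarantee is for single flows. Priced-DRFQ accepts a logarithmic factor in exchange for work conservation and resistance to coalitions.

\textbf{\emph{Cores and Two-sided Structures}}:
Young~\cite{young} showed that core selections of cooperative games cannot in general be monotone. Theorem~\ref{thm:three} realizes a conflict of this kind with two resources and three partitions. Letting one player take the remainder is familiar from the hierarchical outcomes of Demange~\cite{demange}, and Lemma~\ref{lem:free} is a form of non-bossiness~\cite{ss}. The row and column multipliers of Cross-DRFQ resemble those of biproportional apportionment~\cite{bd}, and comparing two equilibria to rule out coalitions is familiar from matching markets~\cite{dg}. Budish \emph{et al.}~\cite{bckm} found a special role for two hierarchies in a different problem, that of implementing random assignments.

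\section{Conclusions}

We have studied which overlapping groups a multi-resource scheduler can protect without rewarding inflated demands, for fixed backlogged flows with positive profiles. Exact shares and full group strategy-proofness are compatible precisely when the group family has a hub. Under weak group strategy-proofness, Cross-DRFQ protects any two attributes, while three attributes can defeat every strategy-proof scheduler. If a factor of $2\ln(m+1)$ is acceptable, Priced-DRFQ protects all groups against all coalitions.

\end{document}
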